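# The Minimax Error of Differentially Private Domain Adaptation by Sample Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with a small private sample from a target domain can often do better by adding public data from a related source and learning a weight for each example. Bassily, Cortes, Mao and Mohri gave a differentially private algorithm for a jointly convex version of this problem in linear regression. Their error bound has a term that depends on the initial weights and that grows like $n^{3/2}$ in the worst case, where $n$ is the private sample size. We remove this term, reduce the remaining one, and prove a matching lower bound. This determines the minimax optimization error up to universal constants, for all values of the hyperparameters and under both pure and approximate privacy. Our algorithm publishes the predictor and a rule from which each record obtains its own weight. If the private weights themselves must be published, we still improve the earlier bound, and we show that the worst-case error need not vanish. Finally, we allow an arbitrary convex regularizer on the weights. For constant $\varepsilon$, the optimal error in dimension $d$ is then $\sqrt d/n+\min\{d/n,1/\sqrt n\}$, up to a factor $\log(1/\delta)$.

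## 1. Introduction

A clinic that wants to publish a predictor may hold only a few labeled records, all of them confidential. A much larger public sample may exist, but for a somewhat different population. Using both samples while protecting the confidential one is the problem of *private supervised domain adaptation*.

Awasthi, Cortes and Mohri (2024) proposed to choose the predictor jointly with a weight for every example, by minimizing a discrepancy-based learning bound. For linear regression, Bassily, Cortes, Mao and Mohri (2024), henceforth BCMM, derived from it a jointly convex objective $\mathsf F(w,\mathsf u)$, where $w\in\mathbb R^d$ is the predictor and $\mathsf u$ is the vector of inverse weights. Their main theorem states that noisy gradient descent started at $\mathsf u_0$ is $(\varepsilon,\delta)$-differentially private and has expected optimization error

$$
O\left(\frac{G\Lambda\sqrt{d\log(1/\delta)}}{n\varepsilon}+\frac{B\max(1,\|\mathsf u_0-\mathsf u^*\|_2^2)\sqrt{\log(1/\delta)}}{n^{3/2}\varepsilon}\right).\tag{1}
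$$

Here $\mathsf u^*$ is optimal, $\Lambda$ bounds $\|w\|_2$, and the loss is $G$-Lipschitz and bounded by $B$.

The second term is not of lower order in general, because every private coordinate of $\mathsf u$ is at least $n$. If one private weight is initialized a constant factor away from its optimum, this term is already at least of order $\sqrt n$. If a constant fraction of them are, it is at least of order $n^{3/2}$. The optimality statement of BCMM assumes that the term is negligible.

**Contributions.** We determine the optimal error for this problem.

- We give an algorithm with no dependence on the initial weights (Theorem 4). It also replaces the factor $1/n$ in the first term of (1) by a quantity $\omega\le 1/n$, which bounds the weight of a private record *of maximal loss*. For fixed hyperparameters, the dependence on $\Lambda$ drops from quadratic to linear. The algorithm publishes the predictor and a weighting rule, but not the individual private weights.
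- We prove a matching lower bound under mild conditions on the problem size (Theorem 5). The constants are universal, the hyperparameters are arbitrary, and $\delta=0$ is allowed.
- When all weights must be published, as they are by the algorithm of BCMM, we reduce the second term of (1) to $B\|\mathsf u_0-\mathsf u^*\|_2/n^{3/2}$. We show that an extra term is unavoidable in that model (Theorem 6).
- For an arbitrary convex regularizer on the weights, we replace the second term by a dimension-free term of order $1/\sqrt n$. Together with the exponential mechanism, this is optimal for constant $\varepsilon$ up to a factor $\log(1/\delta)$ (Theorems 8 and 9).

**Related work.** The closest work is BCMM, and we know of no later improvement of (1). Bassily, Mohri and Suresh (2023) study unlabeled private target data. Ullah et al. (2024) give rates for public data without a domain shift. Kovačević et al. (2026) and Chen et al. (2026) study the selection and mixing of whole datasets for private learning. For private least squares with unconstrained output, Arora et al. (2022) give an upper bound that is quadratic in the norm of the predictor and a lower bound that is subquadratic. Our lower bound is quadratic when there is no reweighting, but it concerns constrained outputs.

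Several of our tools are known.

- Minimizing over per-example weights produces a robust, Huber-type loss (Black and Rangarajan, 1996). When the weights are not coupled, our upper bound follows from this fact and from Bassily, Smith and Thakurta (2014).
- Publishing a few coupling variables from which each participant computes its own output is the billboard method (Hsu et al., 2014, 2016).
- Our main lower bound uses fingerprinting (Bun, Ullman and Vadhan, 2014) in a Gaussian form (Cai, Wang and Zhang, 2021), with the repetition argument of Steinke and Ullman (2016). Peter, Tsfadia and Ullman (2024) prove related bounds for clustered data.
- Section 5 combines localization (Feldman, Koren and Talwar, 2020) with Gaussian noise whose covariance depends on the data (Blocki et al., 2012; Brown et al., 2021).

The main new ingredients are two-sided estimates for the coupled weights (Lemma 2), a stability bound that holds for every convex coupling (Lemma 7), and the hard instances.

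Sections 2 and 3 set up the problem. Section 4 treats the objective of BCMM, and Section 5 treats general regularizers. All proofs are in the appendices.

## 2. Preliminaries

A record is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|_2\le r$ and $|y|\le1$. Predictors lie in $\mathcal W=\{w:\|w\|_2\le\Lambda\}$. On $\mathcal W$, the squared loss is at most $B=(\Lambda r+1)^2$ and its gradient has norm at most $G=2r\sqrt B$. We call $(0,0)$ the *null record*.

**Domain adaptation.** The sample $S$ has $m$ public and $n$ private records, and $\ell_i(w)=(w\cdot x_i-y_i)^2$. Fix $\alpha\in(0,1)$. The reference weight $p_i$ is $\alpha/m$ for a public record and $p=(1-\alpha)/n$ for a private one.

**Learning scenario.** Two samples are neighbors if they differ in one private record. An algorithm is $(\varepsilon,\delta)$-differentially private (DP) if its output laws on neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. For samples that differ in $k$ private records, this implies

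$$
P(E)\le e^{k\varepsilon}P'(E)+ke^{k\varepsilon}\delta.\tag{2}
$$

We assume $0<\varepsilon\le1$ and $0\le\delta\le1/e$, and we write

$$
N=\frac{\sqrt{d\,\min\{d,\log(1/\delta)\}}}{\varepsilon}.
$$

In particular, $N=d/\varepsilon$ when $\delta=0$.

**Discrepancy.** BCMM first release a noisy estimate $D\ge0$ of the discrepancy between the samples, using a separate privacy budget, and define their objective with it. We likewise treat $D$ as a given public number. We set $D_i=D$ for public records and $D_i=0$ for private ones.

**Private convex minimization.** We use two standard facts (McSherry and Talwar, 2007; Kalai and Vempala, 2006; Bassily, Smith and Thakurta, 2014).

**Lemma 1.** *(i) Let $f$ be convex and attain its minimum on a bounded convex subset of $\mathbb R^k$ with nonempty interior. Suppose that its values change by at most $s$ between neighbors. Sampling from the density proportional to $e^{-\varepsilon f/(4s)}$ is $(\varepsilon/2,0)$-DP and has expected error at most $4ks/\varepsilon$.*

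*(ii) Let $f$ be convex and $G$-Lipschitz on $\mathcal W$. Suppose that it is the sum of a public convex function and, for each private record, a convex term depending only on that record, with gradient of norm at most $G\omega$. There is an $(\varepsilon/2,\delta)$-DP algorithm for minimizing $f$ with expected error at most $9G\Lambda\omega N$.*

## 3. The optimization problem

Fix $\kappa_1>0$ and $\kappa_2,\kappa_\infty\ge0$. For a vector of losses $\ell\ge0$ and weights $0<q_i\le p_i$, let

$$
H(\ell,q)=\sum_{i=1}^{m+n}\left[(\ell_i+D_i)q_i+\frac{\kappa_1p_i^2}{q_i}\right]+\kappa_2\|q\|_2+\kappa_\infty\|q\|_\infty-\kappa_1 .
$$

The objective of BCMM is $\mathsf F(w,\mathsf u)=H(\ell(w),1/\mathsf u)$ on $\mathcal W\times\mathcal U$, where $\mathcal U=\{\mathsf u:\mathsf u_i\ge1/p_i\}$ and the inverse is taken coordinatewise. We denote its minimum by $\mathsf F^*$.

The function $H(\ell,\cdot)$ is strictly convex and has a unique minimizer $q(\ell)$. Define

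$$
V(\ell)=H(\ell,q(\ell)),\qquad \Phi(w)=V(\ell(w))=\min_{\mathsf u\in\mathcal U}\mathsf F(w,\mathsf u).
$$

By Danskin's theorem, $\nabla V(\ell)=q(\ell)$.

**Optimality criterion.** The learning bound of Awasthi et al. holds uniformly over the weights. Good weights therefore certify a predictor whether or not they are published. Accordingly, we define the minimax error as

$$
\mathfrak M=\inf_{\mathcal M}\ \sup_S\ \big(\mathbb E[\Phi(\mathcal M(S))]-\mathsf F^*\big),
$$

where $\mathcal M$ ranges over $(\varepsilon,\delta)$-DP algorithms with output in $\mathcal W$. Since $\Phi(w)\le\mathsf F(w,\mathsf u)$, a lower bound on $\mathfrak M$ also applies to algorithms that return weights.

The bound (1) does not show that $\mathfrak M\to0$. Take $\kappa_1=1/64$ and $\kappa_2=\kappa_\infty=0$. A private record $(0,0)$ has $\mathsf u_i^*=1/p$, while a private record $(0,1)$ has $\mathsf u_i^*=8/p$. Hence, for every $\mathsf u_0$, some sample has $\|\mathsf u_0-\mathsf u^*\|_2^2\ge n^3$.

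## 4. Optimal private adaptation for linear regression

**Size of the optimal weights.** Let $\bar q=q(0)$ be the optimal weights when all losses vanish. This vector does not depend on the records. By symmetry it is constant on each of the two samples, so it solves a convex problem in two variables. Define

$$
\omega_i(t)=\min\{\bar q_i,\ p_i\sqrt{\kappa_1/t}\},\qquad \omega_i(0)=\bar q_i .
$$

The two norms in $H$ couple all the weights. Nevertheless, each weight is controlled by its own loss.

**Lemma 2.** *The optimal weights have the following properties.*

*(i) $q_i(\ell)\le\omega_i(\ell_i)$ for all $\ell\ge0$ and all $i$.*

*(ii) Suppose that $\ell_i=0$ for at least half of the indices of each sample. Then $q_i(\ell)\ge\bar q_i/2$ whenever $\ell_i=0$, and $q_i(\ell)\ge\omega_i(\ell_i)/4$ for all $i$.*

*(iii) If $\kappa_2/\sqrt n+\kappa_\infty/n\le\kappa_1$, then $\bar q_i=p$ for private $i$.*

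Our rates are expressed through two quantities:

$$
\omega=\omega_i(B)\ \text{ for private } i,\qquad A=\sum_{i=1}^{m+n}\omega_i(1).
$$

We always have $\omega\le p\min\{1,\sqrt{\kappa_1/B}\}$, with equality under the condition in (iii).

**Separable formulation.** Two scalars suffice to decouple the records. For $v=(a,b)\in(0,1]^2$, let

$$
\phi_i(t,v)=\min_{0<q\le\min(\bar q_i,b)}\left[(t+D_i)q+\frac{\kappa_1p_i^2}{q}+\frac{\kappa_2q^2}{2a}\right],
$$

and let $\pi_i(t,v)$ be the minimizer. We call $\pi$ the *weighting rule*. Set

$$
K(w,v)=\sum_i\phi_i(\ell_i(w),v)+\frac{\kappa_2a}{2}+\kappa_\infty b-\kappa_1 .
$$

**Lemma 3.** *The function $K$ has the following properties.*

*(i) It is jointly convex, and $G$-Lipschitz in $w$.*

*(ii) $\min_vK(w,v)=\Phi(w)$. Moreover, $\mathsf F(w,\mathsf u)\le K(w,v)$ when $\mathsf u_i=1/\pi_i(\ell_i(w),v)$ for all $i$.*

*(iii) Its values change by at most $2B\omega$ between neighbors. Each private term is convex in $w$, with gradient of norm at most $G\omega$.*

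> **Algorithm 1.** Private adaptation with a published weighting rule.
>
> 1. Let $M(v)=\min_{w\in\mathcal W}K(w,v)$. Draw $\hat v\in(0,1]^2$ with density proportional to $\exp(-\varepsilon M(v)/(8B\omega))$.
> 2. Obtain $\hat w$ by applying Lemma 1(ii) to $K(\cdot,\hat v)$.
> 3. Publish $(\hat w,\hat v)$. Record $i$ has inverse weight $\hat{\mathsf u}_i=1/\pi_i(\ell_i(\hat w),\hat v)$.

**Theorem 4.** *The output $(\hat w,\hat v)$ of Algorithm 1 is $(\varepsilon,\delta)$-DP. For every sample,*

$$
\mathbb E[\mathsf F(\hat w,\hat{\mathsf u})]-\mathsf F^*\le 9G\Lambda\,\omega N+\frac{16B\omega}{\varepsilon}.
$$

The last term is at most of the order $B/(n\varepsilon)$ that BCMM already incur when estimating the discrepancy. If $\Lambda r\ge1$, then $B\le G\Lambda$, and the whole bound is

$$
O\left(\frac{(1-\alpha)\,\Lambda r\,\min\{\Lambda r,\sqrt{\kappa_1}\}\,\sqrt{d\min\{d,\log(1/\delta)\}}}{n\varepsilon}\right).
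$$

In comparison, the first term of (1) scales with $(\Lambda r)^2$. The factor $1-\alpha$ already appears in the detailed bound in the appendix of BCMM.

The weights of the public records can be published at no further cost. Each private weight depends only on the output and on its own record. The assignment of weights is thus jointly differentially private in the sense of Kearns et al. (2014). Step 1 can be implemented in polynomial time (Appendix B.3).

The next theorem shows that Algorithm 1 is optimal, except when one may as well ignore the private sample.

**Theorem 5.** *Let $\Lambda r\ge1$, $d\ge2$, $m\ge2$, $n\ge4$ and $0\le\delta\le n^{-2}$. For all $\alpha,\kappa_1,\kappa_2,\kappa_\infty$ and $D$,*

$$
\mathfrak M=\Theta\big(\min\{A,\ G\Lambda\,\omega n,\ G\Lambda\,\omega N\}\big),
$$

*where the implied constants are universal.*

**Publishing the private weights.** We now require the whole pair $(\hat w,\hat{\mathsf u})$ to be private, which is exactly the setting of (1).

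**Theorem 6.** *(i) For every $\mathsf u_0\in\mathcal U$, there is an $(\varepsilon,\delta)$-DP algorithm whose output $(\hat w,\hat{\mathsf u})$ satisfies, for every sample and every minimizer $(w^*,\mathsf u^*)$,*

$$
\mathbb E[\mathsf F(\hat w,\hat{\mathsf u})]-\mathsf F^*\le 9G\Lambda\,pN+B\sum_{i\text{ private}}\left|\frac1{\mathsf u_{0,i}}-\frac1{\mathsf u^*_i}\right| .
$$

*The last term is at most $B\|\mathsf u_0-\mathsf u^*\|_2/n^{3/2}$.*

*(ii) Suppose that $\bar q_i\ge8p\sqrt{\kappa_1}$ for private $i$, and let $k\le n/2$. Every $(\varepsilon,\delta)$-DP algorithm with output in $\mathcal W\times\mathcal U$ has expected error at least $kp\sqrt{\kappa_1}/48$ on some sample in which all records are null, except for at most $k$ private ones.*

For $\kappa_1=1/64$, $\kappa_2=\kappa_\infty=0$ and $\mathsf u_{0,i}=1/p_i$, the sum in (i) is at most $kp$ on the samples of (ii). For fixed $B$, the linear dependence on this sum is therefore optimal at every scale from $p$ upward. Taking $k=\lfloor n/2\rfloor$ gives an error that does not decrease with $n$. This is why Algorithm 1 publishes a rule rather than the weights.

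## 5. Private adaptation with general regularizers

One may want to couple the weights in other ways, for example through constraints on groups of records. The convergence proof of BCMM is insensitive to the form of the coupling, whereas Algorithm 1 relies on it.

Let $\Psi:\mathcal U\to\mathbb R\cup\{+\infty\}$ be any proper convex function that is bounded below and does not depend on the private records. In this section,

$$
\Phi(w)=\inf_{\mathsf u\in\mathcal U}\ \sum_i\frac{\ell_i(w)}{\mathsf u_i}+\Psi(\mathsf u),
$$

and the error of $w$ is $\Phi(w)-\min_{\mathcal W}\Phi$. The objective of Section 3 is a special case.

**The difficulty.** One record can now move all the weights, so its effect on $\nabla\Phi$ need not be of order $1/n$. We show that this effect stays in an ellipsoid determined by $\Sigma=\sum_ip_ix_ix_i^\top$. Since $\operatorname{tr}\Sigma\le r^2$, noise shaped like $\Sigma$ has dimension-free size. The matrix $\Sigma$ is itself private, but a small isotropic term hides its dependence on any one record.

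**Lemma 7.** *Fix $c\in\mathbb R^d$, $\lambda>0$ and $\delta>0$. Let $w$ minimize $\Phi+\frac\lambda2\|\cdot-c\|_2^2$ over $\mathcal W$, and let $L=\log(6/\delta)$. Then the release of*

$$
\nabla\Phi(w)+\zeta,\qquad \zeta\sim\mathcal N\big(0,\sigma^2(\Sigma+\gamma I)\big),\qquad \sigma=\frac{48\sqrt{pBL}}{\varepsilon},\qquad \gamma=\frac{3pr^2L}{\varepsilon},
$$

*is $(\varepsilon,\delta)$-DP. Moreover,*

$$
\mathbb E\|\zeta\|_2^2\le\nu^2:=576\,G^2\,\frac{pL}{\varepsilon^2}\Big(1+\frac{3pdL}{\varepsilon}\Big).
$$

> **Algorithm 2.** Private adaptation with a general regularizer.
>
> 1. Set $c_0=0$, $T=\lceil\log(1/p)\rceil$ and $\lambda_t=64^t\nu/\Lambda$.
> 2. For $t=1,\dots,T$, let $\tilde\theta_t$ be the release of Lemma 7 with center $c_{t-1}$, parameter $\lambda_t$ and budget $(2^{-t}\varepsilon,2^{-t}\delta)$. Set $c_t=\mathrm{Proj}_{\mathcal W}(c_{t-1}-\tilde\theta_t/\lambda_t)$.
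> 3. Return $c_T$.

**Theorem 8.** *Let $\delta>0$. For every $\Psi$, Algorithm 2 is $(\varepsilon,\delta)$-DP and has expected error*

$$
O\left(\frac{G\Lambda\sqrt d\,\log(1/\delta)}{n\,\varepsilon^{3/2}}+\frac{G\Lambda\sqrt{\log(1/\delta)}}{\sqrt n\,\varepsilon}\right).
$$

*There is also an $(\varepsilon,0)$-DP algorithm with expected error at most $4Bd/(n\varepsilon)$.*

In contrast with Section 4, a second term is now necessary.

**Theorem 9.** *Let $\Lambda r\ge1$, $n\varepsilon\ge16$ and $\delta\le n^{-2}$. There is a regularizer $\Psi$, the indicator of a polytope, for which every $(\varepsilon,\delta)$-DP algorithm has, on some sample, expected error at least*

$$
2^{-12}(1-\alpha)\min\left\{\frac d{n\varepsilon},\frac1{\sqrt{n\varepsilon}}\right\}.
$$

Fix $\alpha$, $\varepsilon$ and $\Lambda r\ge1$, and assume the conditions of Theorems 5 and 9. Combine Theorems 8 and 9 with Theorem 5 for $\kappa_1=B$ and $\kappa_2=\kappa_\infty=D=0$. Up to a factor $O(\log(1/\delta))$, the minimax error for the worst regularizer is

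$$
\min\left\{1,\ \frac{\sqrt d}{n}+\min\Big\{\frac dn,\frac1{\sqrt n}\Big\}\right\}.
$$

It grows linearly in $d$ up to $d=\sqrt n$, stays flat until $d=n$, and then grows like $\sqrt d$.

## 6. Conclusion

We determined the minimax error of the convex adaptation problem of BCMM. Learning the weights adds nothing to the order of the privacy cost, and can reduce it, provided that the private weights are not published. General convex couplings cost an additional term of order at most $1/\sqrt n$, whose optimal dependence on $\varepsilon$ and $\delta$ we have not settled. Like (1), our guarantees concern the convex objective and not the non-convex objective from which it is derived.

## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 1

(i) Privacy is that of the exponential mechanism. For the error, assume $\min f=0$ and let $Z(\beta)=\int e^{-\beta f}$. Contract the domain by a factor $t\in(0,1]$ toward a minimizer. Convexity gives $Z(\beta/t)\ge t^kZ(\beta)$, so $\beta^kZ(\beta)$ is nondecreasing. Hence $\mathbb Ef=-(\log Z)'(\beta)\le k/\beta$. Take $\beta=\varepsilon/(4s)$.

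(ii) If $\log(1/\delta)\ge d$, apply (i) to $f-f(0)$ with $s=2G\Lambda\omega$.

Otherwise, run $T=\lceil(\omega N)^{-2}\rceil$ steps of projected gradient descent from $0$. Add to each gradient Gaussian noise with standard deviation $\sigma=8G\omega\sqrt{T\log(1/\delta)}/\varepsilon$ per coordinate. Gradients have sensitivity $2G\omega$, so the run is $\varrho$-zero-concentrated DP with $\varrho=\varepsilon^2/(32\log(1/\delta))$. This implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016), and hence $(\varepsilon/2,\delta)$-DP.

With step size $\Lambda/\sqrt{T(G^2+d\sigma^2)}$, the average iterate has expected error at most $\Lambda\sqrt{(G^2+d\sigma^2)/T}\le9G\Lambda\omega N$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 2

For a nonempty set of indices $I$, write

$$
P_I(q)=\sum_{i\in I}\frac{\kappa_1p_i^2}{q_i},\qquad E_I(q)=\sum_{i\in I}\Big(D_iq_i+\frac{\kappa_2q_i^2}{\|q\|_2}\Big).
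$$

Let $\operatorname{top}(q)$ be the set of maximal coordinates of $q$. Put $q=q(\ell)$. Multiplying the coordinates in $I$ by a factor slightly below $1$ cannot decrease $H$. Therefore

$$
P_I(q)\ge\sum_{i\in I}\ell_iq_i+E_I(q)+\kappa_\infty\|q\|_\infty\mathbf 1[\operatorname{top}(q)\subseteq I].\tag{3}
$$

If $q_i<p_i$ on $I$, a factor slightly above $1$ is also feasible, and

$$
P_I(q)\le\sum_{i\in I}\ell_iq_i+E_I(q)+\kappa_\infty\|q\|_\infty\mathbf 1[\operatorname{top}(q)\cap I\ne\emptyset].\tag{4}
$$

(i) Inequality (3) with $I=\{i\}$ gives $\ell_iq_i^2\le\kappa_1p_i^2$. It remains to show $q\le\bar q$.

Suppose that $\lambda=\max_iq_i/\bar q_i>1$, and let $I$ be the set where the maximum is attained. Since $\|q\|_2\le\lambda\|\bar q\|_2$, we have $E_I(q)\ge\lambda E_I(\bar q)$. If $I$ meets $\operatorname{top}(\bar q)$, then $\|q\|_\infty=\lambda\|\bar q\|_\infty$ and $\operatorname{top}(q)\subseteq I$. Also, $\bar q_i<p_i$ on $I$. Applying (3) to $q$ and (4) to $\bar q$ thus gives $P_I(q)\ge\lambda P_I(\bar q)$. This contradicts $P_I(q)=P_I(\bar q)/\lambda$.

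(ii) Let $Z=\{i:\ell_i=0\}$. By uniqueness, $q$ is constant on the public part of $Z$ and on the private part of $Z$. Suppose that $\lambda=\min_{i\in Z}q_i/\bar q_i<1/2$. Let $I$ consist of all indices of the sample or samples in which this minimum is attained, and let $I'=I\cap Z$.

On $I'$ we have $q_i=\lambda\bar q_i<p_i$. Since $Z$ contains half of each sample, $\|q\|_2\ge\lambda\|\bar q\|_2/\sqrt2$, and

$$
P_{I'}(q)\ge\frac{P_I(\bar q)}{2\lambda},\qquad E_{I'}(q)\le\sqrt2\,\lambda E_I(\bar q).
$$

Suppose that some $i\in I'$ lies in $\operatorname{top}(q)$. Then $\|q\|_\infty\le\lambda\|\bar q\|_\infty$. Moreover, every $j\in Z\setminus I$ has $\lambda\bar q_j<q_j\le\lambda\bar q_i$, so $\operatorname{top}(\bar q)\subseteq I$.

In either case, (4) for $(q,I')$ and (3) for $(\bar q,I)$ give $P_I(\bar q)/(2\lambda)\le\sqrt2\,\lambda P_I(\bar q)$. This is impossible for $\lambda<1/2$, which proves the first claim.

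Now take any $i$, and take $j\in Z$ in the same sample. If $q_i\ge q_j/2$, then $q_i\ge\bar q_i/4$. Otherwise $q_i<p_i$ and $i\notin\operatorname{top}(q)$. Then (4) for $\{i\}$ and (3) for $\{j\}$ give

$$
\frac{\kappa_1p_i^2}{q_i^2}\le\ell_i+D_i+\frac{\kappa_2q_i}{\|q\|_2}\le\ell_i+\frac{\kappa_1p_i^2}{q_j^2}\le\ell_i+\frac{\kappa_1p_i^2}{4q_i^2}.
$$

Hence $q_i\ge\frac{\sqrt3}2p_i\sqrt{\kappa_1/\ell_i}\ge\omega_i(\ell_i)/4$.

(iii) Suppose that the common private value of $\bar q$ is $x<p$. Inequality (4) for the set of private indices gives $n\kappa_1p^2/x\le(\kappa_2\sqrt n+\kappa_\infty)x\le n\kappa_1x$, a contradiction. ∎

### B.2 Proof of Lemma 3

In the variable $u=1/q$, the expression defining $\phi_i(\ell_i(w),v)$ is

$$
\frac{(w\cdot x_i-y_i)^2+D_i}{u}+\kappa_1p_i^2u+\frac{\kappa_2}{2au^2},\qquad u\ge\frac1{\bar q_i},\quad u\ge\frac1b .
$$

The function and the constraints are jointly convex in $(w,a,b,u)$. Minimizing over $u$ preserves convexity, so each term of $K$ is jointly convex.

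As a function of $q$, the expression defining $\phi_i(t,v)$ is increasing beyond $p_i\sqrt{\kappa_1/t}$. Therefore $0\le\partial_t\phi_i=\pi_i\le\omega_i(t)\le p_i$. Since $\sum_ip_i=1$, this completes (i).

For (ii), take $q_i=\pi_i(\ell_i(w),v)$. We have $\|q\|_2\le\|q\|_2^2/(2a)+a/2$ and $\|q\|_\infty\le b$, so $H(\ell(w),q)\le K(w,v)$.

Conversely, let $q=q(\ell(w))$ and $v=(\|q\|_2,\|q\|_\infty)\in(0,1]^2$. By Lemma 2(i), $q_i$ is feasible in the definition of $\phi_i$. Hence $K(w,v)\le\Phi(w)$.

For (iii), note that $\sqrt t\,\omega_i(t)$ is nondecreasing. For private $i$ and $t\le B$, this gives $\omega_i(t)\le\omega\sqrt{B/t}$. So $\phi_i(\cdot,v)$ varies by at most $\int_0^B\omega\sqrt{B/t}\,dt=2B\omega$ on $[0,B]$. The gradient in $w$ has norm at most $2r\sqrt{\ell_i}\,\omega_i(\ell_i)\le G\omega$. ∎

### B.3 Proof of Theorem 4

By Lemma 3, $M$ is convex, has minimum $\mathsf F^*$, and changes by at most $2B\omega$ between neighbors. By Lemma 1, step 1 is $(\varepsilon/2,0)$-DP, and step 2 is $(\varepsilon/2,\delta)$-DP for each value of $\hat v$. Composition gives the privacy claim. The same two lemmas give

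$$
\mathbb E\,\mathsf F(\hat w,\hat{\mathsf u})\le\mathbb EK(\hat w,\hat v)\le\mathbb EM(\hat v)+9G\Lambda\omega N\le\mathsf F^*+\frac{16B\omega}\varepsilon+9G\Lambda\omega N.\qquad∎
$$

*Implementation of step 1.* By (4) for singletons, every optimal weight is at least

$$
v_0=\min_ip_i\cdot\min\big\{1,\sqrt{\kappa_1/(B+D+\kappa_2+\kappa_\infty)}\big\}.
$$

We may thus restrict $v$ to $[v_0,1]^2$, where the Lipschitz constant of $M$ is polynomial in the hyperparameters and $1/v_0$. Solving convex programs on a grid of polynomial size gives a step function within $B\omega$ of $M$. This function has sensitivity at most $4B\omega$, so sampling with half the exponent is private. Its density is within a constant factor of the corresponding density for $M$, so the expected error grows by at most a constant factor.

### B.4 Proof of Theorem 5

We first show that a private algorithm cannot find the direction of a small cluster.

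**Lemma 10.** *Let $d\ge2$, $n\ge4$ and $\delta\le n^{-2}$. There are a universal constant $c>0$ and an integer $k$, with $c\min\{n,N\}\le k\le n/4$, for which the following holds. Let an $(\varepsilon,\delta)$-DP algorithm map $k$ vectors in the unit ball of $\mathbb R^{d-1}$ to a vector $\hat w$ in that ball. Then there are a unit vector $\mu$ and an input $z_1,\dots,z_k$, with $\|z_j-\mu\|_2\le1/8$ for all $j$, such that $\mathbb P(\langle\hat w,\mu\rangle\le1/8)\ge c$.*

*Proof.* Fix a small constant $c_0\le1/4$, and then a large constant $C_0\ge1/c_0$.

Suppose first that $\min\{n,d\}\le C_0$. Take $k=\min\{\lfloor n/4\rfloor,\lfloor1/\varepsilon\rfloor\}$, which is at least a constant times $\min\{n,N\}$. Consider the two inputs in which all $z_j$ equal $\mu=e_1$, or all equal $\mu=-e_1$. The two events $\langle\hat w,\pm e_1\rangle>1/8$ are disjoint. If each had probability at least $7/8$ on its own input, (2) would give $7/8\le e/8+e/16$, which is false.

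Now suppose that $n,d>C_0$. Put $h=d-1$, $L=\min\{d,\log(1/\delta)\}\ge1$ and $\lambda=\max\{1,c_0L\}$. Let

$$
s=\min\{\lfloor\lambda/\varepsilon\rfloor,\lfloor n/4\rfloor\},\qquad J=\min\big\{\lfloor\max\{1,c_0\sqrt{d/L}\}\rfloor,\ \lfloor n/(4s)\rfloor\big\},\qquad k=Js .
$$

Then $\min\{n/8,c_0^2N/4\}\le k\le n/4$ and $J\sqrt\lambda\le\sqrt{c_0d}$.

Draw independent standard Gaussian vectors $g,g_1,\dots,g_J\in\mathbb R^h$, and let $\mu=g/\|g\|_2$. For each $j$, the input contains $s$ copies of the normalization of $g+g_j/64$.

The centered Gaussian vector $g-64\sum_jg_j$ is uncorrelated with every $g+g_j/64$. It is therefore independent of $\hat w$, and

$$
\mathbb E\langle\hat w,g\rangle=64\sum_j\mathbb E\langle\hat w,g_j\rangle .
$$

If the $j$th group is replaced by zeros, the output is independent of $g_j$. Apply (2) conditionally on the Gaussian vectors, and note that $\langle\hat w,g_j\rangle>t$ is impossible unless $\|g_j\|_2>t$. For $t\ge0$, this gives

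$$
\mathbb P(\langle\hat w,g_j\rangle>t)\le e^{\lambda-t^2/2}+se^\lambda\delta\;\mathbb P(\|g_j\|_2>t).
$$

Integrating over $t\ge\sqrt{2\lambda}$ yields $\mathbb E\langle\hat w,g_j\rangle\le\sqrt{2\lambda}+2+se^\lambda\delta\sqrt h$. Since $ke^\lambda\delta\le en\delta^{3/4}\le e/\sqrt n$, we obtain, for suitable $c_0$ and $C_0$,

$$
\mathbb E\langle\hat w,g\rangle\le256\sqrt{c_0d}+64e\sqrt{h/n}\le\sqrt h/32 .
$$

Let $\beta=\mathbb P(\langle\hat w,\mu\rangle\le1/8)$. By $\mathbb E\|g\|_2\ge\sqrt h/2$ and the Cauchy–Schwarz inequality,

$$
\mathbb E\langle\hat w,g\rangle\ge\frac{\sqrt h}{16}-\frac98\sqrt{\beta h}.
$$

Hence $\beta\ge36^{-2}$.

By Chebyshev's inequality, we have $\|g\|_2\ge\sqrt h/2$ and $\max_j\|g_j\|_2\le2\sqrt h$, except with probability at most $4(J+1)/h$. This is at most $\beta/2$ when $C_0$ is large. When these bounds hold, every input vector is within $2\|g_j\|_2/(64\|g\|_2)\le1/8$ of $\mu$. Some realization satisfying them therefore has conditional failure probability at least $\beta/2$. ∎

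**Upper bounds.** Since $\Lambda r\ge1$, we have $B\le G\Lambda$. Three algorithms give the three terms.

- Algorithm 1 has error at most $25G\Lambda\omega N$.
- Replacing all private records by null records lowers $\Phi(w)$ by an amount in $[0,2nB\omega]$, by Lemma 3. Minimizing the resulting public function has error at most $2G\Lambda\omega n$.
- The predictor $w=0$ has error at most $V(\mathbf 1)-V(0)\le\sum_i\int_0^1\omega_i(t)\,dt\le2A$, because $\omega_i(t)\le\omega_i(1)/\sqrt t$ for $t\le1$.

**Lower bound.** Rescale so that $\Lambda=1$ and $r\ge1$, and write $w=(w_1,w')\in\mathbb R\times\mathbb R^{d-1}$. Take $k$ from Lemma 10, and a scale $\xi\in(0,r]$ to be chosen. Given $z_1,\dots,z_k$, form a sample with three kinds of records.

- *Anchors:* $\lfloor m/2\rfloor$ public and $\lfloor n/4\rfloor$ private records have $x=(1,0)$ and $y=1/2$.
- *Signals:* $k$ private records have $x=\frac\xi2(1,-z_j/8)$ and $y=-1$.
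- All other records are null.

At least half of each sample is null, and the sum of $\omega_i(1)$ over the anchors is at least $A/7$.

Regard $V$ as a function of the absolute residuals $\rho_i=\sqrt{\ell_i}$ of the anchors and signals. By Lemma 2, whatever the values of these residuals,

$$
\tfrac14\chi_i(\rho_i)\le\frac{\partial V}{\partial\rho_i}\le\chi_i(\rho_i),\qquad\text{where }\ \chi_i(\rho)=2\rho\,\omega_i(\rho^2)=2\min\{\bar q_i\rho,\ p_i\sqrt{\kappa_1}\}.\tag{5}
$$

Write $\chi$ for the common function $\chi_i$ of the private indices. It is nondecreasing and concave, with $\chi(0)=0$. The quantity $\Delta=k\xi\chi(1+\xi)$ increases continuously from $0$ to $kG\Lambda\omega$ as $\xi$ increases from $0$ to $r$. Choose $\xi$ so that

$$
\Delta=\min\{kG\Lambda\omega,\ A/896\}.
$$

Suppose that all $z_j$ are within $1/8$ of a unit vector $\mu$. We claim that every $w\in\mathcal W$ with $\langle w',\mu\rangle\le1/8$ has $\Phi(w)-\mathsf F^*\ge2^{-13}\Delta$. In each of the two cases below, we compare $w$ with another predictor by changing the residuals one at a time and using (5).

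*Case 1: $|w_1-1/2|>1/4$.* Compare with $(1/2,0)$. The absolute residual of each anchor drops from more than $1/4$ to $0$. This lowers $V$ by at least $\omega_i(1)/64$ per anchor, and by at least $A/448\ge2\Delta$ in total. Each absolute signal residual changes by at most $\xi$ and stays below $1+\xi$, so the signals raise $V$ by at most $\Delta$. The net decrease is at least $\Delta$.

*Case 2: $w_1\in[1/4,3/4]$.* Compare with $(w_1,\mu/2)\in\mathcal W$. The anchors are unaffected. The residual of signal $j$ is

$$
1+\frac\xi2\Big(w_1-\frac{\langle w',z_j\rangle}8\Big),
$$

which is at least $(1+\xi)/16$ at both predictors. We have $\langle w',z_j\rangle\le1/4$ and $\langle\mu/2,z_j\rangle\ge7/16$, so this residual drops by at least $3\xi/256$. Hence $V$ drops by at least

$$
k\cdot\frac{3\xi}{256}\cdot\frac14\cdot\frac{\chi(1+\xi)}{16}\ge2^{-13}\Delta .
$$

This proves the claim. For any private adaptation algorithm, the map $(z_1,\dots,z_k)\mapsto\hat w'$ is $(\varepsilon,\delta)$-DP. Lemma 10 gives a sample on which the expected error is at least $2^{-13}c\,\Delta$. Since $k\ge c\min\{n,N\}$, the theorem follows. ∎

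### B.5 Proof of Theorem 6

(i) Obtain $\widetilde{\mathsf F}$ from $\mathsf F$ by replacing each private term $\ell_i(w)/\mathsf u_i$ with

$$
\frac{\ell_i(w)}{\mathsf u_{0,i}}+B\Big(\frac1{\mathsf u_i}-\frac1{\mathsf u_{0,i}}\Big)_+ .
$$

The function $\widetilde{\mathsf F}$ is jointly convex. Since $0\le\ell_i\le B$,

$$
\mathsf F\le\widetilde{\mathsf F}\le\mathsf F+B\sum_{i\text{ private}}|1/\mathsf u_i-1/\mathsf u_{0,i}| .
$$

The private records enter $\widetilde{\mathsf F}$ only through terms that do not involve $\mathsf u$. Hence Lemma 1(ii) applies to $\min_{\mathsf u}\widetilde{\mathsf F}(\cdot,\mathsf u)$, with $p$ in place of $\omega$, and gives $\hat w$. A minimizer $\hat{\mathsf u}$ of $\widetilde{\mathsf F}(\hat w,\cdot)$ can then be computed without the private records, so the pair is private. We have

$$
\mathbb E\,\mathsf F(\hat w,\hat{\mathsf u})\le\widetilde{\mathsf F}(w^*,\mathsf u^*)+9G\Lambda pN,
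$$

which gives the bound. The last claim follows from $|1/\mathsf u_{0,i}-1/\mathsf u_i^*|\le p^2|\mathsf u_{0,i}-\mathsf u_i^*|$ and the Cauchy–Schwarz inequality.

(ii) Let $k$ private records be $(0,y_i)$, with independent uniform labels $y_i\in\{0,1\}$, and let all other records be null. The losses do not depend on $w$. Write $q=q(\ell)$, $\hat q=1/\hat{\mathsf u}$ and $\tau=p\sqrt{\kappa_1}$.

The function $H(\ell,\cdot)$ is the sum of $\sum_i\kappa_1p_i^2/q_i$ and a convex function. By optimality of $q$, the error is at least the Bregman divergence of the first summand:

$$
H(\ell,\hat q)-H(\ell,q)\ge\sum_{i\text{ private}}\frac{\tau^2(\hat q_i-q_i)^2}{q_i^2\,\hat q_i}.
$$

By Lemma 2, $q_i\le\tau$ if $y_i=1$, and $q_i\ge4\tau$ if $y_i=0$. Guess that $y_i=1$ exactly when $\hat q_i<2\tau$. A wrong guess makes the $i$th term at least $\tau/2$ if $y_i=1$, and at least $\tau/8$ if $y_i=0$. By privacy, each guess is wrong with probability at least $(1-\delta)/(1+e^\varepsilon)\ge1/6$. Averaged over the labels, the expected error is at least $k\tau/48$. ∎

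## Appendix C. Proofs of Section 5

### C.1 Proof of Lemma 7

**Smoothness in the residuals.** For $\rho\in\mathbb R^{m+n}$, let

$$
U(\rho)=\inf_{\mathsf u\in\mathcal U}\ \sum_i\frac{\rho_i^2}{\mathsf u_i}+\Psi(\mathsf u).
$$

This function is finite and convex. The function $U(\rho)-\sum_ip_i\rho_i^2$ is an infimum of concave functions, and so is concave. Thus $U$ is convex and $1$-smooth in the coordinates $\sqrt{2p_i}\,\rho_i$. For $\psi=\nabla U(\rho)$ and $\psi'=\nabla U(\rho')$, co-coercivity of the gradient gives

$$
\sum_i\frac{(\psi_i-\psi_i')^2}{2p_i}\le\langle\psi-\psi',\rho-\rho'\rangle .\tag{6}
$$

Since $U$ is even in each coordinate, we also have $|\psi_i|\le2p_i|\rho_i|$. At $\rho_i=w\cdot x_i-y_i$, we have $\nabla\Phi(w)=\sum_i\psi_ix_i$. In particular, $\Phi$ is convex and $G$-Lipschitz on $\mathcal W$.

**Stability.** Consider neighbors that differ in record $j$. Let $w,w'$ be the two minimizers, $\rho,\rho'$ their residual vectors, and $\theta,\theta'$ the two gradients to be released. Adding the first-order optimality conditions gives $\langle\theta-\theta',w-w'\rangle\le0$. Write $\theta-\theta'=a+b$, where

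$$
a=\sum_{i\ne j}(\psi_i-\psi'_i)x_i,\qquad b=\psi_jx_j-\psi_j'x_j',\qquad\|b\|_2\le2pG .
$$

Using $G\Lambda\le2B$, we bound the right-hand side of (6) as follows:

$$
\langle a,w-w'\rangle+(\psi_j-\psi_j')(\rho_j-\rho_j')\le2\Lambda\|b\|_2+8pB\le16pB .
$$

Let $\Sigma_0=\sum_{i\ne j}p_ix_ix_i^\top$ and $C_0=\sigma^2(\Sigma_0+\gamma I)$. By (6) and the Cauchy–Schwarz inequality, $\langle a,z\rangle^2\le32pB\,z^\top\Sigma_0z$ for all $z$. Since $\gamma\ge3pr^2$,

$$
\mu:=\|C_0^{-1/2}(\theta-\theta')\|_2\le\frac{\sqrt{32pB}+2pG/\sqrt\gamma}{\sigma}\le\frac{8\sqrt{pB}}{\sigma}=\frac{\varepsilon}{6\sqrt L}.
$$

**Privacy.** The two noise covariances are $C=C_0+\sigma^2px_jx_j^\top$ and $C'=C_0+\sigma^2px_j'x_j'^\top$. After whitening by $C_0$, each of them changes the variance in one direction from $1$ to some $1+t$, where $0\le t\le pr^2/\gamma=\varepsilon/(3L)$. We compare the two output laws in three steps. Below, $g$ is a standard normal variable.

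1. From $\mathcal N(\theta,C)$ to $\mathcal N(\theta,C_0)$, the privacy loss is at most $tg^2/2$. It exceeds $\varepsilon/3$ with probability at most $2e^{-L}=\delta/3$.
2. From $\mathcal N(\theta,C_0)$ to $\mathcal N(\theta',C_0)$, the privacy loss is $\mu^2/2+\mu g$. Since $\mu^2/2+\mu\sqrt{2L}\le\varepsilon/3$, it exceeds $\varepsilon/3$ with probability at most $e^{-L}\le\delta/3$.
3. From $\mathcal N(\theta',C_0)$ to $\mathcal N(\theta',C')$, the density ratio is at most $\sqrt{1+t}\le e^{\varepsilon/3}$.

Chaining these gives $P(E)\le e^\varepsilon P'(E)+(1+e^{1/3})\delta/3\le e^\varepsilon P'(E)+\delta$. Finally, $\mathbb E\|\zeta\|_2^2\le\sigma^2(r^2+\gamma d)=\nu^2$. ∎

### C.2 Proof of Theorem 8

Privacy follows from Lemma 7 and composition.

Let $w_t$ be the exact minimizer in round $t$, and let $\zeta_t$ be the noise. The optimality condition reads

$$
w_t=\mathrm{Proj}_{\mathcal W}\big(c_{t-1}-\nabla\Phi(w_t)/\lambda_t\big).
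$$

Hence $\|c_t-w_t\|_2\le\|\zeta_t\|_2/\lambda_t$. In round $t$, the quantities $1/\varepsilon$ and $L$ are multiplied by at most $2^t$. Therefore $\mathbb E\|\zeta_t\|_2^2\le32^t\nu^2$.

By the definition of the minimizers and the Lipschitz property,

$$
\Phi(w_1)\le\min_{\mathcal W}\Phi+\frac{\lambda_1\Lambda^2}2,\qquad
\Phi(w_{t+1})\le\Phi(w_t)+\frac{\lambda_{t+1}}2\|w_t-c_t\|_2^2,\qquad
\Phi(c_T)\le\Phi(w_T)+G\|c_T-w_T\|_2 .
$$

Summing and taking expectations gives

$$
\mathbb E\,\Phi(c_T)-\min_{\mathcal W}\Phi\le32\nu\Lambda+32\nu\Lambda\sum_{t\ge1}2^{-t}+8^{-T}G\Lambda\le65\nu\Lambda,
$$

because $8^{-T}G\le G\sqrt p\le\nu$. Substituting $p\le1/n$ gives the first bound.

For the second bound, $\Phi$ is convex and changes by at most $pB$ between neighbors. Lemma 1(i) applies. ∎

### C.3 Proof of Theorem 9

Rescale so that $\Lambda=1$ and $r\ge1$. Let

$$
h=\min\{d,\lfloor\sqrt{n\varepsilon}\rfloor\},\qquad s=\lfloor n/(4h)\rfloor\ge\frac n{8h},\qquad k=\lfloor1/\varepsilon\rfloor,\qquad\eta=\frac1{2\sqrt h}.
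$$

We form $h$ blocks of private records. Each block has two *feature groups* of $s$ records and two *label groups* of $k$ records. This uses $2hs+2hk\le n$ records. All other records are null.

The sample is indexed by $\sigma\in\{-1,1\}^h$. In block $b$, the two feature groups consist of the records $(e_b,-1)$ and $(e_b,1)$, respectively. The label groups are named $+$ and $-$. The group named $\sigma_b$ consists of records $(0,1)$, and the other is null.

Let $\Psi$ be the indicator of the set of vectors $\mathsf u$ for which some $t\in[-1,1]^h$ satisfies the following conditions.

- In the two feature groups of block $b$, $p\mathsf u_i$ equals $2(1+\eta t_b)$ and $2(1-\eta t_b)$, respectively.
- In the label groups $\pm$ of block $b$, $p\mathsf u_i=2\pm t_b$.
- For all other records, $p_i\mathsf u_i=1$.

This set is a polytope in $\mathcal U$ that does not depend on $\sigma$. We use the identity

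$$
\frac{(1+w)^2}{2(1+a)}+\frac{(1-w)^2}{2(1-a)}=1+\frac{(w-a)^2}{1-a^2}.
$$

It shows that the contribution of block $b$ to the objective is

$$
sp\Big(1+\frac{(w_b-\eta t_b)^2}{1-\eta^2t_b^2}\Big)+\frac{kp}{2+\sigma_bt_b}.
$$

All blocks are minimized at $t_b=\sigma_b$ and $w_b=\eta\sigma_b$, which is feasible.

Suppose that $\sigma_bw_b\le0$. If $\sigma_bt_b\le1/2$, the second term exceeds its minimum by at least $kp/15$. If $\sigma_bt_b>1/2$, the first term exceeds its minimum by at least $sp\eta^2/4\ge pn/(128h^2)$. In both cases, block $b$ contributes at least $p/(128\varepsilon)$ to the error.

Flipping $\sigma_b$ changes $2k\le2/\varepsilon$ records. Let $P_\pm$ be the two output laws, with the other signs fixed. Since $2ke^2\delta\le0.06$, inequality (2) gives

$$
P_+(\hat w_b\le0)+P_-(\hat w_b>0)\ge0.94\,e^{-2}\ge1/8 .
$$

For uniform $\sigma$, each block therefore has $\sigma_b\hat w_b\le0$ with probability at least $1/16$. The expected error is at least $hp/(2^{11}\varepsilon)$. Since $h\ge\frac12\min\{d,\sqrt{n\varepsilon}\}$, the theorem follows. ∎
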